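# On Consistency of Least Squares under Feedback and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic linear regression, each regressor is chosen after the earlier responses have been seen, as in adaptive control and linear bandits. For Gaussian noise, a Bayesian argument of Sternby (1977) shows that least squares converges at almost every parameter, and is consistent once the smallest eigenvalue of the design matrix $V_n$ diverges. For other noise, the guarantee of Lai and Wei (1982) needs this eigenvalue to outgrow $\log\det V_n$. Their counterexample is built from the true parameter, so it leaves open whether Sternby's theorem extends beyond the Gaussian case. We prove that it extends to no other noise law with more than two moments. For every such law, a feedback rule with bounded regressors makes least squares inconsistent, or even divergent, at every parameter. We also find the exact size of the effect. At almost every parameter, the squared error in the $V_n$-norm is asymptotically at most $(\sigma^2-1/\mathsf I)\log\det V_n$, where $\sigma^2$ and $\mathsf I$ are the variance and Fisher information of the noise. This constant is attained.

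## 1. Introduction

Much of the data used to fit linear models is collected under feedback. A controller sets its input from past outputs, a seller revises a price after observing demand, and a bandit algorithm favors actions that have done well. The usual estimator in all of these is least squares, and the first question about it is whether it approaches the true parameter.

For regressors fixed in advance, it is enough that the smallest eigenvalue of the design matrix $V_n$ tends to infinity (Lai, Robbins and Wei 1979). Under feedback there are two classical approaches. The first is frequentist. Lai and Wei (1982) proved consistency at every parameter under the stronger condition

$$\lambda_{\min}(V_n)/\log\det V_n\to\infty. \tag{1}$$

They also showed, with an example from Lai and Robbins (1981), that consistency can fail when this ratio has a finite limit. The regressors in that example are computed from the unobserved errors, so one must know the parameter to produce them.

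The second approach, known as Bayesian embedding, uses the fact that a real feedback rule sees only the data. With Gaussian noise and a Gaussian prior, recursive least squares is a posterior mean and hence a martingale. Sternby (1977) deduced that, at Lebesgue-almost every parameter, the estimate always converges, and that $\lambda_{\min}(V_n)\to\infty$ suffices for consistency; see also Rootzén and Sternby (1984). Kumar (1990) built on this to analyze a broad family of adaptive controllers.

The embedding has two well-known limitations: it excludes a null set of parameters, and it needs Gaussian noise (see Kumar 1990, Guo 1996). Nassiri-Toussi and Ren (1994) showed that the null set can be nonempty. To our knowledge, it has remained open which noise laws can replace the Gaussian. One might expect a large class. The theory for fixed regressors uses only two moments, and Bayes estimators retain the consistency property under log-concave noise (Hu 1996).

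Our *main contribution* is to show that the class contains only the Gaussian laws (Theorem 1). We give two families of examples, a simple regression and a stable first-order plant under proportional control. In the first, a single rule defeats least squares at every parameter with probability one. Thus (1) remains sharp when the rule does not know the parameter and null sets are ignored.

The construction follows an idea of Hamidi and Bayati (2020). They found a three-round block in which a data-dependent choice biases the least-squares estimate in proportion to a mismatch in the Bayesian model. They then stacked many blocks, so that the biases add up while the fluctuations average out. Their blocks occupy separate coordinates, and their mismatch is between Gaussian variances, so by Sternby's theorem their effect cannot cause inconsistency at almost every parameter. We stack blocks along time scales instead. The mismatch that survives at every scale is the *Cramér–Rao gap* $\kappa=\sigma^2-1/\mathsf I$ of the noise.

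Our second result shows that $\kappa$ is the exact measure of the effect (Theorem 2). The Lai–Wei analysis bounds the squared error in the $V_n$-norm by $(\sigma^2+o(1))\log\det V_n$. We improve $\sigma^2$ to $\kappa$ for every feedback rule and almost every parameter, and our first example attains $\kappa$.

### 1.1. Other related literature

Nie et al. (2018) and Wang, Chen and Lu (2026) study the bias of sample means in bandit experiments. Lattimore (2023) and Lin et al. (2023) prove lower bounds for adaptive regression with Gaussian noise, which concern the worst parameter. Guo (1996) obtains convergence for general noise by reweighting the observations, which changes the estimator.

Our blocks rest on the characterization of the normal law by Kagan, Linnik and Rao (1965) and on the asymptotics of the Pitman estimator (Port and Stone 1974). Our upper bound uses an identity of Lai and Wei (1982) and Wei (1987), together with a lower bound on prediction error. Earlier lower bounds of this kind are due to Rissanen (1984) and, for Gaussian adaptive control, Lai (1986). Ours holds along sample paths for arbitrary feedback, and finite Fisher information is the only smoothness it needs.

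### 1.2. Organization

Section 2 describes the model. Section 3 contains the characterization and the two examples, and Section 4 the matching upper bound. Section 5 gives an explicit rule that does not depend on the noise law, and Section 6 concludes. Proofs are in the appendices.

## 2. Setting and Notation

Write $\|x\|_V^2=x^\top Vx$, let $\mathbb I_d$ be the identity matrix, and let $[x]_b$ be the point of $[-b,b]$ nearest to $x$. We write $a_n\sim b_n$ if the ratio tends to one, and $a_n\asymp b_n$ if it eventually stays between two positive, possibly random, constants.

The responses are

$$Y_t=\langle X_t,\theta\rangle+\varepsilon_t,\qquad t=1,2,\dots,$$

where $\theta\in\mathbb R^d$ is unknown. The errors are i.i.d. copies of a variable $\varepsilon$ with mean zero and variance $\sigma^2>0$. As in Lai and Wei (1982), we assume throughout that $\mathbb E|\varepsilon|^p<\infty$ for some $p>2$. We may take $p\le3$.

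A *policy* is a sequence of Borel maps giving $X_t$ as a function of $Y_1,\dots,Y_{t-1}$. The same maps are used for all $\theta$. Our upper bounds extend to randomized policies by conditioning on the random seed. The recursive least-squares estimate and its normalized error are defined by

$$V_n=\mathbb I_d+\sum_{t\le n}X_tX_t^\top,\qquad \hat\theta_n=V_n^{-1}\sum_{t\le n}X_tY_t,\qquad Q_n=\|\hat\theta_n-\theta\|_{V_n}^2 .$$

The proofs show that our examples also apply to least squares without the term $\mathbb I_d$.

If $\varepsilon$ has an absolutely continuous density $f$, its Fisher information is $\mathsf I=\mathbb E\psi(\varepsilon)^2$, where $\psi=-f'/f$. Otherwise $\mathsf I=\infty$. In both cases (Huber 1981, §4.4),

$$1/\mathsf I=\inf\{\mathbb Eg(\varepsilon)^2:\ g\in C_c^1(\mathbb R),\ \mathbb Eg'(\varepsilon)=1\}. \tag{2}$$

We set

$$\kappa:=\sigma^2-1/\mathsf I .$$

When $\mathsf I<\infty$, we have $\mathbb E\psi(\varepsilon)=0$ and $\mathbb E\varepsilon\psi(\varepsilon)=1$, so $\kappa=\mathbb E(\varepsilon-\psi(\varepsilon)/\mathsf I)^2$. Hence $\kappa\ge0$. Equality means that $f'(x)=-\mathsf Ixf(x)$ almost everywhere, that is, the noise is Gaussian.

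## 3. The Bayesian guarantee holds only for Gaussian noise

**Theorem 1.** *Let $d\ge2$. The following are equivalent.*

1. *The noise is Gaussian.*
2. *For every policy and almost every $\theta$, the estimate $\hat\theta_n$ has a finite limit almost surely.*
3. *For every policy and almost every $\theta$, we have $\hat\theta_n\to\theta$ almost surely on the event $\{\lambda_{\min}(V_n)\to\infty\}$.*

*If the noise is not Gaussian, there are two policies with regressors in $[-1,1]^d$ for which the following hold almost surely at every $\theta$. Under the first, $\lambda_{\min}(V_n)\asymp\log\det V_n\to\infty$ and $\hat\theta_{n,d}\to\theta_d+1$. Under the second, $\lambda_{\min}(V_n)\to\infty$ and $\hat\theta_{n,d}\to+\infty$.*

That 1 implies 2 and 3 is Sternby's theorem. The restriction $d\ge2$ is needed, because for $d=1$ statements 2 and 3 follow for any noise from the strong law for martingales.

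### 3.1. Intuition

Consider the simple regression $Y_t=\theta_1+\theta_2z_t+\varepsilon_t$. The error of the fitted slope is $K/G$, where

$$G=\sum_{t\le n}(z_t-\bar z_n)^2,\qquad K=\sum_{t\le n}(z_t-\bar z_n)\varepsilon_t ,$$

and a bar denotes an average. Place the next observation at $\bar z_n-\Delta$. Up to a factor $n/(n+1)$, this adds $\Delta^2$ to $G$ and $\Delta(\bar\varepsilon_n-\varepsilon_{n+1})$ to $K$. So $K$ drifts when the step $\Delta$ is correlated with the average past error. The Lai–Robbins example takes $\Delta$ proportional to $\bar\varepsilon_n$.

A policy does not observe $\bar\varepsilon_n$. For very irregular noise, such as a two-point law, it can reconstruct the errors, but for smooth noise it cannot. It can, however, hold $z$ constant over a block of rounds. The differences between responses in that block are then differences between errors, whatever $\theta$ is. With Gaussian noise these differences are independent of the block's average error. With any other noise, we will see that they predict a fraction $\kappa/\sigma^2$ of its variance in long blocks.

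Now take $\Delta$ proportional to this prediction. Each doubling of the sample size adds about the same positive amount to the mean of $K$, and likewise for $G$. After $k$ doublings both means are of order $k$, while the fluctuations are of smaller order. So $G$ diverges and $K/G$ does not vanish. The next two subsections make this precise.

### 3.2. Example 1: Simple regression with bounded regressors

Split time into consecutive blocks $B_1,B_2,\dots$ with $|B_j|=j$. Let $N_j=j(j+1)/2$ and $m_j=\sum_{t\in B_j}\varepsilon_t$. The *residuals* of block $j$ are the numbers $\varepsilon_t-m_j/j$ for $t\in B_j$. If the regressor is constant on the block, they equal the responses minus their block average, so the policy can compute them.

**A single block.** A *probe* is a sequence $(\xi_j)$ in which $\xi_j$ is a Borel function of the residuals of block $j$, and

$$\mathbb E\xi_j=0,\qquad \mathbb E|\xi_j|^p=O(j^{p/2}),\qquad \frac{\mathbb E\xi_j^2}{j}\to v>0,\qquad \frac{\mathbb E\xi_jm_j}{j}\to\tau. \tag{3}$$

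**Lemma 1.** *If the noise is not Gaussian, then $\xi_j=\mathbb E[m_j\mid\text{residuals of block }j]$ is a probe with $v=\tau=\kappa$.*

This restates the theorem of Port and Stone (1974) on the variance of the Pitman estimator. Appendix C gives a short proof.

**Stacking the blocks in time.** First let $d=2$, and use $X_t=(1,z_j)$ on block $j$. Let $\bar z_j=N_j^{-1}\sum_{i\le j}iz_i$ and $W_j=\sum_{i\le j}\xi_i$. Fix $c>0$ and $\alpha\in[0,1/2)$. Starting from $z_1=0$, set

$$z_{j+1}=\bar z_j-\Delta_j,\qquad \Delta_j=\Big[\frac{c_jW_j}{N_j}\Big]_{1/(8\sqrt j)},\qquad c_j=\frac{c}{(\log N_{j+1})^{\alpha}} . \tag{4}$$

For general $d$, run $d-1$ copies of this rule in rotation, each using only its own responses. Copy $i$ uses the regressor $(e_i,z)$, where $e_i$ is the $i$th basis vector of $\mathbb R^{d-1}$. The copies have separate intercepts and share the slope $\theta_d$.

**Proposition 1.** *For any probe, this policy has $X_t\in[-1,1]^d$. For every $\theta\in\mathbb R^d$, almost surely,*

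$$\lambda_{\min}(V_n)\asymp(\log n)^{1-2\alpha},\qquad \log\det V_n\sim(d-1)\log n,\qquad \frac{\hat\theta_{n,d}-\theta_d}{(\log n)^\alpha}\to\frac{1-2\alpha}{1-\alpha}\cdot\frac{\tau}{cv}.$$

*If $\alpha=0$, then also*

$$\lim_n\frac{Q_n}{\log\det V_n}=\lim_n\frac{(\hat\theta_{n,d}-\theta_d)^2}{(V_n^{-1})_{dd}\,\log\det V_n}=\frac{\tau^2}{v}.$$

With the probe of Lemma 1 and $c=1$, the choices $\alpha=0$ and $\alpha=1/4$ give the two policies in Theorem 1.

### 3.3. Example 2: A stable plant under proportional feedback

In adaptive control the regressor contains past outputs, so the policy cannot choose it freely. The failure occurs there as well. Consider

$$Y_t=\theta_1Y_{t-1}+\theta_2U_{t-1}+\varepsilon_t,\qquad Y_0=0,$$

with input $U_{t-1}$ and regressor $X_t=(Y_{t-1},U_{t-1})$. We use the following form of Stein's (1972) characterization of the normal law.

**Lemma 2.** *If the noise is not Gaussian, there is a smooth function $g$, with $g$, $g'$ and $g''$ bounded, such that $\mathbb Eg(\varepsilon)=\mathbb Eg'(\varepsilon)=0$ and $\mathbb E\varepsilon g(\varepsilon)=1$.*

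Take blocks of length $|B_j|=2^j$, and apply $U_{t-1}=z_jY_{t-1}$ for $t\in B_j$. At the end of block $j$, compute

$$h_j=\sum_{t\in B_j}Y_{t-1}^2,\qquad \hat\varrho_j=\frac1{h_j}\sum_{t\in B_j}Y_{t-1}Y_t,\qquad \Gamma_j=\sum_{t\in B_j}Y_{t-1}\,g(Y_t-\hat\varrho_jY_{t-1}),$$

with the convention $0/0=0$. Fix $\alpha\in[0,1/2)$, start from $z_1=0$, and set

$$z_{j+1}=\bar z_j-\Delta_j,\qquad \bar z_j=\frac{\sum_{i\le j}h_iz_i}{\sum_{i\le j}h_i},\qquad \Delta_j=\big[j^{-\alpha}2^{-j}\Gamma_j\big]_{1/(2j^2)} .$$

**Proposition 2.** *The gains $z_j$ stay in $[-1,1]$ and converge to a limit $z_\infty$. For every $\theta$ with $|\theta_1|+|\theta_2|<1$, almost surely, $\lambda_{\min}(V_n)\asymp(\log n)^{1-2\alpha}$ and*

$$\frac{\hat\theta_{n,2}-\theta_2}{(\log_2n)^\alpha}\to\frac{1-2\alpha}{1-\alpha}\cdot\frac{1-(\theta_1+\theta_2z_\infty)^2}{2\sigma^2\,\mathbb Eg(\varepsilon)^2}>0 .$$

For $\alpha>0$, the closed loop is stable and the controller converges, yet the estimate diverges for an open set of plants.

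## 4. The Exact Rate at Almost Every Parameter

We now show that no policy produces a larger normalized error than Example 1 does, except on a null set of parameters.

Let $\ell_t=\|X_t\|_{V_t^{-1}}^2\in[0,1)$ and $L_n=\sum_{t\le n}\ell_t$. Since $\det V_{t-1}=(1-\ell_t)\det V_t$, we have $L_n\le\log\det V_n$, and the two diverge together. A *predictor* is a sequence of Borel functions $\hat Y_t$ of $Y_1,\dots,Y_{t-1}$. Its weighted prediction error is

$$D_n=\sum_{t\le n}(1-\ell_t)\big(\hat Y_t-\langle X_t,\theta\rangle\big)^2 .$$

**The error budget.** For the least-squares predictor $\hat Y_t=\langle X_t,\hat\theta_{t-1}\rangle$, the analysis of Lai and Wei (1982) and Wei (1987) gives, at every $\theta$,

$$Q_n+D_n=(\sigma^2+o(1))L_n\qquad\text{almost surely on }\{L_n\to\infty\}. \tag{5}$$

We rederive this in Appendix B. It says that a policy can make the estimation error large only by making the predictions unusually accurate. The next result limits that accuracy.

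**Proposition 3.** *For every policy, every predictor and almost every $\theta$,*

$$\liminf_n D_n/L_n\ge1/\mathsf I\qquad\text{almost surely on }\{L_n\to\infty\}.$$

The proof follows the determinant of the posterior's Fisher information matrix, after discounting each parameter by the prediction error that it implies.

**Theorem 2.** *For every policy and almost every $\theta\in\mathbb R^d$,*

$$\limsup_n\frac{\|\hat\theta_n-\theta\|_{V_n}^2}{\log\det V_n}\le\sigma^2-\frac1{\mathsf I}\qquad\text{almost surely on }\{\det V_n\to\infty\}.$$

*If $d\ge2$ and the noise is not Gaussian, there is a policy with bounded regressors under which the ratio converges to $\sigma^2-1/\mathsf I$ almost surely at every $\theta$.*

The upper bound follows from (5), Proposition 3 and $L_n\le\log\det V_n$. The second statement is Proposition 1 with $\alpha=0$ and the probe of Lemma 1.

**Remark 1 (Confidence sets).** Optimistic bandit algorithms use ellipsoids of roughly the form $\{\vartheta:\|\hat\theta_n-\vartheta\|_{V_n}^2\le\beta\log\det V_n\}$ (Abbasi-Yadkori et al. 2011). If $\beta>\kappa$, then under any policy with $\det V_n\to\infty$ and at almost every parameter, these sets eventually contain the truth. If $\beta<\kappa$, then under one policy they eventually exclude the truth, whatever it is. By Proposition 1, the same threshold applies to an interval for a single fixed coordinate.

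## 5. The Constants in Concrete Examples

The ratio $\kappa/\sigma^2$ is the part of the Lai–Wei bound that a policy can realize without knowing $\theta$.

| Noise law | $\kappa/\sigma^2$ |
|---|---|
| Gaussian | $0$ |
| Student, with $k>2$ degrees of freedom | $6/(k(k+1))$ |
| Logistic | $1-9/\pi^2$ |
| Laplace | $1/2$ |
| Uniform, or any discrete law | $1$ |

The probe of Lemma 1 depends on the noise law, but one fixed probe works for many laws. Split block $j$ into $\lfloor j/3\rfloor$ disjoint triples, ignoring leftover rounds. Let $\xi_j$ be the sum of $(2Y-Y'-Y'')^3$ over the triples of responses $(Y,Y',Y'')$.

**Corollary 1.** *Suppose that $\mathbb E\varepsilon^3=0$ and that $\varepsilon$ has a finite moment of order greater than six. Under rule (4) with this probe and $\alpha=0$, for every $\theta$, almost surely $\lambda_{\min}(V_n)\asymp\log n$ and*

$$\hat\theta_{n,d}\to\theta_d+\frac{6\,(\mathbb E\varepsilon^4-3\sigma^4)}{c\;\mathbb E(2\varepsilon_1-\varepsilon_2-\varepsilon_3)^6}.$$

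So a single policy, using neither the parameter nor the noise law, defeats least squares for every such law with nonzero excess kurtosis. Taking $c$ small makes the limiting error as large as desired.

## 6. Conclusion and Discussion

Sternby's theorem characterizes Gaussian noise. Under any other law, differences between responses reveal part of the least-squares error, and feedback can accumulate that part into a permanent bias. The largest possible effect is given by the gap between the noise variance and its Cramér–Rao bound.

Our policies are designed to cause this failure, and we do not claim that standard controllers or bandit algorithms exhibit it. The examples show that a convergence proof for such an algorithm under non-Gaussian noise must use more than its ignorance of the parameter. We leave open whether the posterior mean under the true noise law is consistent at almost every parameter whenever $\lambda_{\min}(V_n)\to\infty$, beyond the cases treated by Hu (1996).

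## Appendix A. Proofs of Section 3

We use the following standard facts. In the first three, $S_J=\sum_{j\le J}\eta_j$ is a martingale, or a martingale transform, for a filtration $(\mathcal G_j)$; see Hall and Heyde (1980, Chapter 2).

**(F1)** Let $\langle S\rangle_J$ be the sum of the conditional variances. Almost surely, $S_J$ converges if $\langle S\rangle_\infty<\infty$, and $S_J=o(\langle S\rangle_J)$ otherwise.

**(F2)** For $1<q\le2$, $S_J$ converges almost surely on $\{\sum_j\mathbb E[|\eta_j|^q\mid\mathcal G_{j-1}]<\infty\}$. By Kronecker's lemma, an adapted sequence $\Xi_j$ bounded in $L^q$ therefore satisfies $J^{-1}\sum_{j\le J}(\Xi_j-\mathbb E[\Xi_j\mid\mathcal G_{j-1}])\to0$ almost surely.

**(F3)** The $L^q$ norm of $\max_{j\le J}|S_j|$ is at most $C_q(\sum_{j\le J}\|\eta_j\|_q^2)^{1/2}$ for $q\ge2$, and at most $C_q(\sum_{j\le J}\|\eta_j\|_q^q)^{1/q}$ for $1<q\le2$.

**(F4)** A sequence bounded in $L^q$ is almost surely $o(j^a)$ for each $a>1/q$, by Borel–Cantelli.

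**(F5)** Let $0<\Lambda_j\uparrow\infty$ with $\Lambda_{j+1}/\Lambda_j\to1$, and let $0\le\beta<1$. If $\Lambda_J^{-1}\sum_{j\le J}a_j\to a$, then summation by parts gives $\Lambda_J^{\beta-1}\sum_{j\le J}\Lambda_j^{-\beta}a_j\to a/(1-\beta)$.

We also need the following lemma, proved in Appendix C.

**Lemma 3.** *Let $N_j=j(j+1)/2$ and $b_j=1/N_j-1/N_{j+1}$. Let $Z_j$ be the partial sums of independent centered variables $\zeta_j$ with $\mathbb E\zeta_j^2/j\to w$ and $\mathbb E|\zeta_j|^p=O(j^{p/2})$. Then, almost surely,*

$$Z_J^2=o(N_J\log N_J)\qquad\text{and}\qquad\sum_{j<J}b_jZ_j^2=(w+o(1))\log N_J .$$

**Algebra common to both examples.** For $d=2$, the regressors have the form $X_t=s_t(1,z(t))$. Here $z(t)=z_j$ on $B_j$, and $s_t$ is $1$ in Example 1 and $Y_{t-1}$ in Example 2. With sums over $t\le n$, define

$$H(n)=\sum s_t^2,\qquad M(n)=\sum s_t\varepsilon_t,\qquad \bar z(n)=\frac{\sum s_t^2z(t)}{H(n)},$$

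$$G(n)=\sum s_t^2(z(t)-\bar z(n))^2,\qquad K(n)=\sum s_t(z(t)-\bar z(n))\varepsilon_t .$$

A subscript $j$ denotes the value at the last round $N_j$ of block $j$, and $m_j=M_j-M_{j-1}$. For $w\in\mathbb R^2$,

$$\sum\langle X_t,w\rangle^2=H(w_1+\bar zw_2)^2+Gw_2^2,\qquad \sum\langle X_t,w\rangle\varepsilon_t=M(w_1+\bar zw_2)+Kw_2. \tag{6}$$

Let $V_n^\circ=V_n-\mathbb I_d$, and let $\hat\theta_n^\circ$ be the unregularized least-squares estimate. When $G>0$, (6) shows that its error $w=\hat\theta_n^\circ-\theta$ satisfies $w_2=K/G$ and $w_1+\bar zw_2=M/H$. In any dimension, once $V_n^\circ$ is invertible,

$$\hat\theta_n=\hat\theta_n^\circ-V_n^{-1}\hat\theta_n^\circ. \tag{7}$$

Suppose that $H_j>0$ and $N_j\le n\le N_{j+1}$. Put $h=H(n)-H_j$ and $m=M(n)-M_j$. Then $\bar z(n)=\bar z_j-h\Delta_j/(H_j+h)$, and substitution gives

$$G(n)-G_j=\frac{H_jh}{H_j+h}\Delta_j^2,\qquad K(n)-K_j=\frac{hM_j-H_jm}{H_j+h}\Delta_j. \tag{8}$$

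In particular, $G$ is nondecreasing and

$$|K(n)-K_j|\le3|\Delta_j|\max_{k\le N_{j+1}}|M(k)|. \tag{9}$$

**Proof of Proposition 1.** Start with $d=2$, where $H(n)=n$. We have $|\bar z_{j+1}-\bar z_j|=2|\Delta_j|/(j+2)\le j^{-3/2}/4$. Hence $|z_j|\le\frac18+\frac14\sum_i i^{-3/2}<1$.

The pairs $(\xi_j,m_j)$ are independent and do not depend on $\theta$. By (3) and (F3), Lemma 3 applies to $\xi_j$, $m_j$ and $m_j-\xi_j$, with limits $v$, $\sigma^2$ and $\sigma^2-2\tau+v$. Since $2W_jM_j=W_j^2+M_j^2-(M_j-W_j)^2$, almost surely

$$\sum_{j<J}b_jW_j^2=(v+o(1))\log N_J,\qquad \sum_{j<J}b_jW_jM_j=(\tau+o(1))\log N_J. \tag{10}$$

The lemma also gives $W_j/N_j=o(\sqrt{\log j}/j)$, so the clipping in (4) is active only finitely often. Note that $b_j=(j+1)/(N_jN_{j+1})$. For all large $j$, (8) therefore becomes

$$G_{j+1}-G_j=c_j^2b_jW_j^2,\qquad K_{j+1}-K_j=c_j\Big(b_jW_jM_j-\frac{W_jm_{j+1}}{N_{j+1}}\Big).$$

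The conditional variances of the martingale $\sum_{j<J}W_jm_{j+1}/N_{j+1}$ sum to at most $\sigma^2\sum_{j<J}b_jW_j^2$. By (F1) and (10), this martingale is $o(\log N_J)$. Now (F5), with $\Lambda_j=\log N_{j+1}$, gives for $n=N_J$

$$G(n)\sim\frac{c^2v}{1-2\alpha}(\log n)^{1-2\alpha},\qquad K(n)=\frac{c\tau+o(1)}{1-\alpha}(\log n)^{1-\alpha}. \tag{11}$$

By the law of the iterated logarithm, $\max_{k\le n}|M(k)|=o(\sqrt{n\log n})$. The right side of (9) is thus $o(c_j\log N_j)$. Together with the monotonicity of $G$, this extends (11) to all $n$.

For general $d$, add the identities (6) over the $d-1$ copies. Write $G^+$ and $K^+$ for the sums of their values of $G$ and $K$. These satisfy (11) with an extra factor $d-1$. The change of variables

$$w\mapsto(w_1+\bar z^{(1)}w_d,\ \dots,\ w_{d-1}+\bar z^{(d-1)}w_d,\ w_d)$$

has determinant one, and both it and its inverse have bounded norm. It turns $V_n^\circ$ into the diagonal matrix with entries $H^{(1)},\dots,H^{(d-1)},G^+$, where $H^{(i)}\sim n/(d-1)$. It follows that

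$$\lambda_{\min}(V_n^\circ)\asymp G^+,\qquad \log\det V_n^\circ\sim(d-1)\log n,\qquad ((V_n^\circ)^{-1})_{dd}=1/G^+,$$

$$\hat\theta^\circ_{n,d}-\theta_d=\frac{K^+}{G^+},\qquad \|\hat\theta_n^\circ-\theta\|_{V_n^\circ}^2=\frac{(K^+)^2}{G^+}+\sum_i\frac{(M^{(i)})^2}{H^{(i)}} .$$

The last sum is $o(\log n)$, and $\|\hat\theta_n^\circ\|=O((\log n)^\alpha)$. With (11), this proves every claim for $\hat\theta_n^\circ$ and $V_n^\circ$.

Finally, $V_n^\circ\preceq V_n\preceq(1+o(1))V_n^\circ$, and (7) gives $\|\hat\theta_n-\hat\theta_n^\circ\|_{V_n}=o((\log n)^\alpha)$. So the claims hold for $\hat\theta_n$ and $V_n$ as well. ∎

**Proof of Proposition 2.** We have $|\bar z_{j+1}-\bar z_j|\le|\Delta_j|$ and $\sum_j|\Delta_j|\le\pi^2/12<1$. So the gains stay in $[-1,1]$ and converge.

On block $j$, $Y_t=\varrho_jY_{t-1}+\varepsilon_t$, where $\varrho_j=\theta_1+\theta_2z_j$ has absolute value at most $|\theta_1|+|\theta_2|<1$. Hence $Y_t$ is bounded in $L^p$. Let $\mathcal G_j$ be generated by the errors in the first $j$ blocks. Put $\omega=\mathbb Eg(\varepsilon)^2$ and $\nu=\sigma^2/(1-\varrho_\infty^2)$, where $\varrho_\infty=\lim_j\varrho_j$. Define

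$$A_j=2^{-j/2}\sum_{t\in B_j}Y_{t-1}g(\varepsilon_t),\qquad E_j=2^{-j/2}m_j,\qquad R_j=2^{-j/2}M_{j-1}.$$

By (F3), these three sequences and $2^{-j/2}\max_{k\le N_{j+1}}|M(k)|$ are bounded in $L^p$. By (F4), all four are almost surely $o(\sqrt j)$.

*Step 1: the weights.* Squaring the recursion for $Y_t$ and summing over a block gives

$$(1-\varrho_j^2)h_j=\sum_{t\in B_j}\varepsilon_t^2+2\varrho_jm_j+Y_{N_{j-1}}^2-Y_{N_j}^2 .$$

The last two terms, and their conditional expectations given $\mathcal G_{j-1}$, are $o(j^2)$ by (F4). The coefficient $\varrho_j$ is $\mathcal G_{j-1}$-measurable. Applying the strong law to this identity, and separately taking conditional expectations in it, we get almost surely

$$2^{-j}h_j\to\nu,\qquad 2^{-j}\mathbb E[h_j\mid\mathcal G_{j-1}]\to\nu. \tag{12}$$

In particular, $H_j\sim\nu2^{j+1}$.

*Step 2: the statistic.* Let $r_j=\hat\varrho_j-\varrho_j$. For large $j$, $r_j=m_j/h_j=O(j2^{-j/2})$. Since $g'$ and $g''$ are bounded and $2<p\le3$, we have $|g(x+u)-g(x)-ug'(x)|\le C|u|^{p-1}$. Therefore

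$$|\Gamma_j-2^{j/2}A_j|\le|r_j|\,\Big|\sum_{t\in B_j}Y_{t-1}^2g'(\varepsilon_t)\Big|+C|r_j|^{p-1}\sum_{t\in B_j}|Y_{t-1}|^p .$$

The first sum is a martingale sum because $\mathbb Eg'(\varepsilon)=0$. By (F3) and (F4) with $q=p/2$, it is $O(j2^{2j/p})$. The second sum is $O(j^22^j)$ by (F4). Since $p>2$, the right side is $o(2^{j/2})$. Thus clipping is eventually inactive, and

$$\Delta_j=j^{-\alpha}2^{-j/2}(A_j+o(1)).$$

*Step 3: stacking.* By (12) and Lemma 2, the conditional means of $A_j^2$, $A_jE_j$ and $E_j^2$ given $\mathcal G_{j-1}$ tend to $\omega\nu$, $\nu$ and $\sigma^2\nu$. Also $\mathbb E[A_jR_j\mid\mathcal G_{j-1}]=0$ and $\mathbb E[A_jE_{j+1}\mid\mathcal G_j]=0$. By (F2) with $q=p/2$, the averages over $j\le J$ of

$$A_j^2,\qquad A_jE_j,\qquad E_j^2,\qquad A_jR_j,\qquad A_jE_{j+1}$$

tend almost surely to $\omega\nu$, $\nu$, $\sigma^2\nu$, $0$ and $0$. The averages of $R_j^2$ stay bounded, because $R_j=\sum_{i<j}2^{-(j-i)/2}E_i$. From (8) and (12),

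$$j^{2\alpha}(G_{j+1}-G_j)=(\nu+o(1))(A_j+o(1))^2,$$

$$j^{\alpha}(K_{j+1}-K_j)=(A_j+o(1))\Big[\big(\tfrac12+o(1)\big)(R_j+E_j)-\big(\tfrac1{\sqrt2}+o(1)\big)E_{j+1}\Big].$$

By Cauchy–Schwarz, the $o(1)$ terms do not affect the averages of these expressions, which tend to $\omega\nu^2$ and $\nu/2$. Then (F5) gives

$$G_J\sim\frac{\omega\nu^2}{1-2\alpha}J^{1-2\alpha},\qquad K_J\sim\frac{\nu}{2(1-\alpha)}J^{1-\alpha}.$$

The right side of (9) is $o(j^{1-\alpha})$, so these relations hold for all $n$ with $J$ replaced by $\log_2n$. By (6), $\lambda_{\min}(V_n^\circ)\asymp G(n)$ and $\hat\theta^\circ_{n,2}-\theta_2=K(n)/G(n)$. Since $M(n)/H(n)\to0$, we also have $\|\hat\theta_n^\circ\|=O((\log n)^\alpha)$. Equation (7) completes the proof. ∎

**Proof of Theorem 1.** For non-Gaussian noise, Proposition 1 and Lemma 1 give the two policies, which contradict statements 3 and 2 respectively.

For Gaussian noise we recall Sternby's argument. Draw $\theta$ from $\mathcal N(0,\sigma^2\mathbb I_d)$. The posterior is $\mathcal N(\hat\theta_n,\sigma^2V_n^{-1})$, so $\hat\theta_n$ converges almost surely by the martingale convergence theorem. Also $\mathbb EQ_n=d\sigma^2$, so $\liminf Q_n<\infty$ almost surely by Fatou's lemma. On $\{\lambda_{\min}(V_n)\to\infty\}$, the limit must therefore be $\theta$. Fubini's theorem gives statements 2 and 3. ∎

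## Appendix B. Proofs of Section 4

**Proof of (5).** Let $\delta_t=\langle X_t,\hat\theta_{t-1}-\theta\rangle$. Since $V_t(\hat\theta_t-\theta)=V_{t-1}(\hat\theta_{t-1}-\theta)+X_t\varepsilon_t$, the Sherman–Morrison formula gives

$$Q_t=Q_{t-1}-(1-\ell_t)\delta_t^2+2(1-\ell_t)\delta_t\varepsilon_t+\ell_t\varepsilon_t^2 .$$

By (F1), the cross terms sum to $o(D_n)+O(1)$. Next, $\sum_t\ell_t^{p/2}(1+L_t)^{-p/2}\le\sum_t\ell_t(1+L_t)^{-p/2}<\infty$, so $\sum_t\ell_t(\varepsilon_t^2-\sigma^2)/(1+L_t)$ converges by (F2). Kronecker's lemma gives $\sum_{t\le n}\ell_t\varepsilon_t^2\sim\sigma^2L_n$ on $\{L_n\to\infty\}$. Summing the recursion and using $Q_n\ge0$ shows first that $D_n=O(L_n)$, and then (5). ∎

Proposition 3 is trivial if $\mathsf I=\infty$, so assume $\mathsf I<\infty$. Then $\phi=\sqrt f$ lies in the Sobolev space $H^1(\mathbb R)$, with

$$\int\phi^2=1,\qquad \int\phi\phi'=0,\qquad 4\int(\phi')^2=\mathsf I. \tag{13}$$

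Fix $s>0$ small enough that

$$\gamma:=(\mathsf I/s+d+6)^{-1}\le1/(2d).$$

For $u\in H^1(\mathbb R^d)$, define

$$Z(u)=\int u^2,\qquad \mathbf J(u)=4\int\nabla u\,\nabla u^\top,\qquad \Psi(u)=Z(u)^{1-d\gamma}\big(\det\mathbf J(u)\big)^\gamma .$$

All three are homogeneous of degree two in $u$. If $u\ne0$, then $\mathbf J=\mathbf J(u)$ is positive definite, since a nonzero function in $L^2$ cannot be constant along a direction.

Let $h$ be a bounded Lipschitz function, evaluated at $\langle x,\theta\rangle-m$. Integration by parts gives $\langle x,w\rangle\int h'u^2=-2\int hu\langle w,\nabla u\rangle$ for every $w\in\mathbb R^d$. Taking $w=\mathbf J^{-1}x$ and using Cauchy–Schwarz,

$$\|x\|_{\mathbf J^{-1}}^2\Big(\int h'u^2\Big)^2\le\int h^2u^2. \tag{14}$$

This is the usual step behind the van Trees inequality (Gill and Levit 1995). We use it to show that $\Psi$ grows slowly with each observation, and that $\Psi$ is large when $u^2$ is concentrated.

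**Lemma 4 (One observation).** *Let $u\in H^1(\mathbb R^d)$, $x\in\mathbb R^d$, $m\in\mathbb R$, $\ell\in[0,1)$ and $a=\sqrt{s(1-\ell)}$. Define*

$$u_y(\theta)=u(\theta)\,\operatorname{sech}\big(a(\langle x,\theta\rangle-m)\big)\,\phi(y-\langle x,\theta\rangle).$$

*Then $u_y\in H^1(\mathbb R^d)$ for almost every $y$, and*

$$(1-\ell)^\gamma e^{\gamma\ell}\int\Psi(u_y)\,dy\le\Psi(u).$$

*Proof.* We may assume $Z(u)=1$. Let $\tilde u=u\operatorname{sech}(\cdot)$ and $\check u=u\tanh(\cdot)$, with the argument $a(\langle x,\theta\rangle-m)$. Put $q=Z(\tilde u)\in(0,1]$, $\mathbf J=\mathbf J(u)$ and $r=\|x\|_{\mathbf J^{-1}}^2$.

We have $\operatorname{sech}^2+\tanh^2=1$ and $(\operatorname{sech}')^2+(\tanh')^2=\operatorname{sech}^2$. When the gradients are expanded the cross terms cancel, as in the IMS localization formula (Cycon et al. 1987). This gives

$$\mathbf J(\tilde u)+\mathbf J(\check u)=\mathbf J+4a^2q\,xx^\top,$$

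so $\mathbf J(\tilde u)\preceq\mathbf J+4s\,xx^\top$. Next, $\nabla u_y=\phi\nabla\tilde u-\tilde u\phi'x$. By (13) and Fubini's theorem,

$$\int Z(u_y)\,dy=q,\qquad \int\mathbf J(u_y)\,dy=\mathbf J(\tilde u)+q\mathsf I\,xx^\top\preceq\mathbf J+(\mathsf I+4s)xx^\top .$$

In particular, $u_y\in H^1$ for almost every $y$. Hölder's inequality, followed by Minkowski's determinant inequality $\int(\det\mathbf J(u_y))^{1/d}dy\le(\det\int\mathbf J(u_y)dy)^{1/d}$, yields

$$\int\Psi(u_y)\,dy\le\Psi(u)\,q^{1-d\gamma}\big(1+(\mathsf I+4s)r\big)^\gamma. \tag{15}$$

Apply (14) with $h=\tanh(a\,\cdot)$. Here $\int h'u^2=aq$ and $\int h^2u^2=1-q$, so $s(1-\ell)r\le(1-q)/q^2$. With $b=\mathsf I/s+4$, it follows that

$$(1-\ell)\big(1+(\mathsf I+4s)r\big)\le1-\ell+\frac{b(1-q)}{q^2}\le\frac{1-\ell+b\log(1/q)}{q^2}\le e^{-\ell}q^{-(b+2)} .$$

Raise this to the power $\gamma$ and insert it in (15). The powers of $q$ cancel, because $(b+2)\gamma=1-d\gamma$. ∎

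**Lemma 5 (Mass of an ellipsoid).** *Let $u\in H^1(\mathbb R^d)$, $V\succ0$, $k\ge1$ and $\mathcal E=\{\theta:\|\theta-\theta_0\|_V\le k\}$. Then*

$$\int_{\mathcal E}u^2\le k\,\Psi(u)\,(\det V)^{-\gamma}.$$

*Proof.* We may assume $Z(u)=1$ and $\mu:=\int_{\mathcal E}u^2>0$. If $\|x\|_{V^{-1}}=1$, then $|\langle x,\theta-\theta_0\rangle|\le k$ on $\mathcal E$. Inequality (14), with $h=[\,\cdot\,]_k$ and $m=\langle x,\theta_0\rangle$, gives $\|x\|_{\mathbf J^{-1}}^2\mu^2\le k^2$. Hence $\mathbf J\succeq(\mu/k)^2V$. Since $2d\gamma\le1$ and $\mu/k\le1$,

$$\Psi(u)(\det V)^{-\gamma}\ge(\mu/k)^{2d\gamma}\ge\mu/k.\qquad∎$$

**Proof of Proposition 3.** Draw $\theta$ from the standard Gaussian density $\pi$. Probabilities below refer to the joint law of $\theta$ and the responses. For a sequence of responses $y_1,\dots,y_n$, define

$$u_n(\theta)=\sqrt{\pi(\theta)}\,\prod_{t\le n}\operatorname{sech}\Big(\sqrt{s(1-\ell_t)}\,\big(\langle X_t,\theta\rangle-\hat Y_t\big)\Big)\,\phi(y_t-\langle X_t,\theta\rangle),$$

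$$\Phi_n(y_1,\dots,y_n)=\Psi(u_n)\,(\det V_n)^{-\gamma}e^{\gamma L_n}.$$

The quantities $X_n$, $\ell_n$ and $\hat Y_n$ depend only on $y_1,\dots,y_{n-1}$ and not on $\theta$. This is where we use that the policy does not know the parameter.

We have $\Phi_0=1$. By Lemma 4, $\int\Phi_n\,dy_n\le\Phi_{n-1}$ for almost every $y_1,\dots,y_{n-1}$. Let $T_k=\min\{n:L_n\ge k\}$ for integers $k\ge1$. This is a stopping time of the responses, so by induction on $N$,

$$\sum_{n\le N}\int_{\{T_k=n\}}\Phi_n\,dy_1\cdots dy_n+\int_{\{T_k>N\}}\Phi_N\,dy_1\cdots dy_N\le1. \tag{16}$$

Since $\operatorname{sech}^2x\ge e^{-x^2}$, the function $u_n^2$ is at least $e^{-sD_n}$ times the joint density of $(\theta,Y_1,\dots,Y_n)$. For fixed responses, $\{\theta:Q_n\le k^2\}$ is an ellipsoid with matrix $V_n$. On $\{T_k=n\}$, Lemma 5 therefore gives

$$\int_{\{Q_n\le k^2\}}u_n^2\,d\theta\le ke^{-\gamma k}\Phi_n .$$

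Integrating over the responses, summing over $n$ and using (16), we obtain

$$\mathbb E\big[e^{-sD_{T_k}};\ T_k<\infty,\ Q_{T_k}\le k^2\big]\le ke^{-\gamma k}.$$

By Markov's inequality,

$$\mathbb P\big(T_k<\infty,\ Q_{T_k}\le k^2,\ sD_{T_k}\le\gamma k-3\log k\big)\le k^{-2}.$$

On $\{L_n\to\infty\}$, every $T_k$ is finite and $L_{T_k}\le k+1$, so (5) gives $Q_{T_k}=O(k)$ almost surely. By Borel–Cantelli, almost surely on this event, $sD_{T_k}>\gamma k-3\log k$ for all large $k$. For $T_k\le n<T_{k+1}$, we have $D_n\ge D_{T_k}$ and $L_n<k+1$. Hence

$$\liminf_n\frac{D_n}{L_n}\ge\frac\gamma s=\frac1{\mathsf I+(d+6)s}.$$

Let $s\to0$ along a sequence. Since $\pi$ is positive everywhere, Fubini's theorem gives the claim for Lebesgue-almost every $\theta$. ∎

## Appendix C. Auxiliary Proofs

**Proof of Lemma 1.** Clearly $\mathbb E\xi_j=0$. The moment bound in (3) follows from Jensen's inequality and (F3). Since $\xi_j$ is an orthogonal projection of $m_j$,

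$$\mathbb E\xi_jm_j=\mathbb E\xi_j^2=j\sigma^2-\mathbb E(m_j-\xi_j)^2 .$$

It remains to show that $\mathbb E(m_j-\xi_j)^2/j\to1/\mathsf I$. All sums below are over $t\in B_j$.

Take $g$ as in (2). The variable $\chi=-\sum[g(\varepsilon_t-m_j/j)-\mathbb Eg(\varepsilon)]$ is a function of the residuals, and

$$m_j-\chi=\sum[g(\varepsilon_t)-\mathbb Eg(\varepsilon)]+m_j\eta_j,\qquad \eta_j=1-\frac1j\sum\int_0^1g'(\varepsilon_t-um_j/j)\,du .$$

The variables $\eta_j$ are uniformly bounded. They tend to zero in probability, by the law of large numbers and the uniform continuity of $g'$. Since $m_j/\sqrt j$ is bounded in $L^p$, Hölder's inequality gives $\mathbb E(m_j\eta_j)^2=o(j)$. Therefore

$$\limsup_j\mathbb E(m_j-\xi_j)^2/j\le\limsup_j\mathbb E(m_j-\chi)^2/j\le\mathbb Eg(\varepsilon)^2 .$$

By (2), the left side is at most $1/\mathsf I$.

For the reverse bound, assume $\mathsf I<\infty$ and let $S=\sum\psi(\varepsilon_t)$. The product of $S$ and the joint density of the errors is minus the derivative of that density in the direction $(1,\dots,1)$. The residuals are constant along this direction. So $S$ is orthogonal to every bounded function of the residuals, and hence to $\xi_j$. Thus

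$$j=\mathbb E[S(m_j-\xi_j)]\le\big(j\mathsf I\;\mathbb E(m_j-\xi_j)^2\big)^{1/2},$$

which gives $\mathbb E(m_j-\xi_j)^2\ge j/\mathsf I$. ∎

**Proof of Lemma 2.** On the real span of the functions $\cos(ux)$ and $\sin(ux)$, $u\in\mathbb R$, consider the linear functionals $g\mapsto\mathbb E\varepsilon g(\varepsilon)$ and $g\mapsto\mathbb Eg'(\varepsilon)$. Suppose the first vanishes on the kernel of the second. Then it equals $\lambda$ times the second for some real $\lambda$. The characteristic function of $\varepsilon$ then solves $\varphi'(u)=-\lambda u\varphi(u)$, so $\varepsilon$ is Gaussian. For non-Gaussian noise, some $g$ in the span therefore has $\mathbb Eg'(\varepsilon)=0$ and $\mathbb E\varepsilon g(\varepsilon)=1$. Subtracting its mean preserves both equations. ∎

**Proof of Lemma 3.** By (F3), the sequence $2^{-k}\max_{j\le2^k}|Z_j|$ is bounded in $L^p$. By (F4) it is $o(\sqrt k)$, which gives the first claim.

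Let $P_J=\sum_{j<J}b_jZ_j^2$ and $Z_0=0$. Summation by parts gives

$$P_J=\sum_{j\le J}\frac{\zeta_j^2}{N_j}+2\sum_{j\le J}\frac{Z_{j-1}\zeta_j}{N_j}-\frac{Z_J^2}{N_J}.$$

The terms of the series $\sum_j(\zeta_j^2-\mathbb E\zeta_j^2)/N_j$ have absolute moments of order $p/2$ that are $O(j^{-p/2})$, so the series converges by (F2). Hence the first sum is $(w+o(1))\log N_J$. The second sum is a martingale whose conditional variances add up to $O(P_J)$, so it is $o(P_J)+O(1)$ by (F1). The last term is $o(\log N_J)$ by the first claim. The second claim follows. ∎

**Proof of Corollary 1.** Let $A=2\varepsilon_1-\varepsilon_2-\varepsilon_3$ and $B=\varepsilon_1+\varepsilon_2+\varepsilon_3$. The variable $\xi_j$ is a function of the residuals and is a sum of $\lfloor j/3\rfloor$ independent copies of $A^3$. We have $\mathbb EA^3=6\,\mathbb E\varepsilon^3=0$. Since $\mathbb EAB=0$, the moment $\mathbb EA^3B$ equals the joint cumulant of $(A,A,A,B)$, which is $(8-1-1)(\mathbb E\varepsilon^4-3\sigma^4)$. By (F3), condition (3) holds for $p$ close enough to $2$, with $v=\mathbb EA^6/3$ and $\tau=2(\mathbb E\varepsilon^4-3\sigma^4)$. Proposition 1 gives the result. ∎
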